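# The Virtue of Complexity: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Malamud, and Zhou state that, under optimal ridge shrinkage, the out-of-sample $R^2$ and Sharpe ratio are strictly increasing and concave in the fraction of signals that a model uses. We give a short, self-contained proof of strict monotonicity, in full generality, by writing complexity as an explicit function of $R^2$. The same formula shows that the concavity clause is false as stated. The $R^2$ is always strictly *convex*. The Sharpe ratio is strictly concave as long as $R^2\le(3+\sqrt{73})/32\approx 36\%$, and this threshold is sharp.

**Keywords:** Market timing, ridge regression, mis-specification, random matrix theory
**JEL:** C58, G11, G17

## 1 Introduction

The theoretical case for large return prediction models draws heavily on one theorem of Kelly, Malamud, and Zhou (2022, 2024), henceforth KMZ. Its setting is easy to describe. Returns are driven by $P$ signals. An analyst has $T$ observations on a fraction $q$ of those signals, runs a ridge regression with the best penalty, and trades on the forecast. How does her performance depend on $q$ when $P/T\to c$?

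KMZ's answer is that the limiting $R^2$ and Sharpe ratio are both strictly increasing and concave in $q$. This is Theorem 7 of their October 2022 working paper, whose text and numbering we use throughout (it is Theorem 1 in the journal version). Their proof computes performance at every penalty, optimizes, and then differentiates an implicitly defined Stieltjes transform. With its supporting results, it fills four appendices and more than 160 numbered displays.

We reverse the question and ask what fraction of the signals is needed to reach an $R^2$ of $r$. The answer is explicit:

$$q=\frac{r}{\varphi(r)},\qquad \varphi(r)=\int\frac{\lambda^2}{\lambda+c(1-r)}\,dH, \tag{1}$$

where $\lambda$ is a rescaled eigenvalue of the signal covariance matrix. The function $r/\varphi(r)$ is strictly concave, vanishes at $r=0$, and exceeds one at $r=1$. Three conclusions follow.

First, performance is strictly increasing in $q$. This is the virtue of complexity, and we obtain it under KMZ's hypotheses, including singular covariance matrices, non-Gaussian signals, and dependence between observed and omitted signals.

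Second, the rest of the theorem cannot be proved as printed, because it is false. The $R^2$ is the inverse of an increasing, strictly concave function, so it is strictly convex in *every* model that the theorem covers. Section 4.3 gives an example that can be checked from KMZ's own formulas and locates the gap in their argument.

Third, concavity of the Sharpe ratio can fail, but only at very high levels of predictability. We give an exact criterion and a sharp threshold. KMZ's calibration lies well inside the concave region.

On the technical side, the proof uses the variance of a quadratic form, the Sherman–Morrison formula, and calculus. It invokes no result of KMZ and no limit theorem for random matrices. The main saving is that we never compute leverage at a general penalty. One orthogonality relation shows both that the proposed penalty is optimal and that, at this penalty, leverage equals expected return. This removes the need for martingale inequalities, leave-two-out expansions, and derivatives of limiting resolvents.

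Several ingredients come from earlier work. The closest is Dobriban and Wager (2018), whose formula for optimal ridge risk is equivalent to (1) at $q=1$. Wu and Xu (2020) use that formula to study monotonicity in $P/T$, and a similar fixed point appears in Tse and Hanly (1999). Hastie et al. (2022) treat omitted isotropic features as additional noise. Our Proposition 2 is a known deterministic equivalent (Ledoit and Péché, 2011; see Stark and Dörnemann, 2026, for rates). We reprove it by the leave-one-out method of Silverstein and Bai (1995) and Silverstein (1995). As in Bai and Zhou (2008) and Yaskov (2016), the method needs only concentration of quadratic forms.

Monotonicity is also known in neighboring models. Nakkiran et al. (2021) prove weak monotonicity of risk for isotropic Gaussian signals. Simon et al. (2024) treat random features under a universality ansatz. Dörsek (2026) studies the Sharpe ratio in a fixed infinite-dimensional model with vanishing shrinkage. None of these results covers KMZ's theorem, and we have not found the correction to its concavity clause elsewhere.

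Section 2 describes the environment, and Section 3 states two trace approximations. Section 4 gives the main theorem, and Section 5 concludes. The appendix contains all proofs.

## 2 Environment

### 2.1 Returns and Signals

Call a random vector *standard* if its coordinates have mean zero, variance one, and uniformly bounded fourth moments, and if their mixed moments of degree at most four factor as they would under independence.

**Assumption 1** *Returns satisfy*

$$R_{t+1}=S_t'\beta+\varepsilon_{t+1},\qquad S_t=\Psi^{1/2}X_t,\qquad \beta=(b_P/P)^{1/2}\theta,$$

*where $b_P\to b\in(0,\infty)$. The vectors $\theta,X_1,X_2,\ldots\in\mathbb R^P$ and the scalars $\varepsilon_2,\varepsilon_3,\ldots$ are mutually independent and standard.*

KMZ do not list the factorization of moments among their assumptions, but they rely on it. Their equation (24) is evaluated with it, and their Lemmas 1 and 2 rest on a result for independent coordinates. We do not need their zero-skewness condition.

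**Assumption 2** *The matrices $\Psi$ are deterministic, positive semi-definite, and uniformly bounded. Their eigenvalue distributions converge to a distribution $H$ with mean $\psi>0$.*

The condition $\psi>0$, implicit in KMZ, says that there is something to predict.

Split $S_t$ into its first $P_1$ coordinates $a_t$, which the analyst observes, and the unobserved remainder $u_t$. Partition $\Psi$ accordingly and write $\Sigma=\Psi_{1,1}$. The next assumption contains the two hypotheses of KMZ's theorem.

**Assumption 3** *As $T\to\infty$, $P/T\to c\in(0,\infty)$ and $P_1/P\to q\in(0,1]$. The eigenvalue distribution of $\Sigma$ also converges to $H$ (sufficient mixing), and $\operatorname{tr}(\Psi_{1,2}\Psi_{2,1})=o(P)$.*

The limiting variance of returns and the infeasible $R^2$ are

$$v=1+b\psi,\qquad \rho=b\psi/v\in(0,1).$$

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. The constant $K$ may change from line to line and may depend on the penalties, but not on $t$ or $T$. For random variables, $Z_T\approx Z_T^*$ means $E|Z_T-Z_T^*|\to0$, uniformly in $t$ when a date is involved.

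The following lemma is our only concentration tool.

**Lemma 1** *If $x$ is standard, then for any deterministic matrix $D$ and vectors $f,g$,*

$$E[x'Dx]=\operatorname{tr}D,\qquad \operatorname{Var}(x'Dx)\le K\|D\|_F^2,$$

$$E[(f'x)^2(g'x)^2]=|f|^2|g|^2+2(f'g)^2+\sum_i(E[x_i^4]-3)f_i^2g_i^2 .$$

### 2.2 Timing Strategies and Their Performance

The analyst computes a ridge estimate $\hat\beta(z)$ with penalty $z>0$ from dates $1,\ldots,T$. She takes the position $\hat\pi=a_{T+1}'\hat\beta(z)$ and earns $\hat\pi R_{T+2}$. Let $E_o$ average over the new observation, holding $\beta$ and the training sample fixed, as in KMZ's calculations. Expected return, leverage, and the second moment are

$$\mathcal E_T(z)=E_o[\hat\pi R_{T+2}],\qquad \mathcal L_T(z)=E_o[\hat\pi^2]=\hat\beta(z)'\Sigma\hat\beta(z),\qquad \mathcal V_T(z)=E_o[(\hat\pi R_{T+2})^2].$$

KMZ's criteria $R^2(z;cq;q)$ and $SR(z;cq;q)$ are the limits in probability of

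$$R_T^2(z)=\frac{2\mathcal E_T(z)-\mathcal L_T(z)}{v},\qquad SR_T(z)=\frac{\mathcal E_T(z)}{\sqrt{\mathcal V_T(z)}},$$

with $0/0=0$. Both are zero for the empty model, $q=0$.

## 3 Ridge Regression and Random Matrices

### 3.1 The Estimator

Let $A$, $U$, and $S=[A\ \ U]$ have rows $a_t'$, $u_t'$, and $S_t'$ for $t\le T$, and let $y$ collect the training returns. Then

$$\hat\beta(z)=My,\qquad M=GA'/T,\qquad G=(zI+A'A/T)^{-1}.$$

A singular value decomposition of $A$ gives

$$0\preceq zG\preceq I,\qquad \|M\|^2\le\frac1{zT},\qquad MA=I-zG,\qquad M(AA'+zTI)=A'. \tag{2}$$

### 3.2 Two Trace Approximations

The first result says that, for our purposes, the omitted signals act as white noise.

**Proposition 1** *Let $M$ and $\tilde M$ correspond to any two fixed penalties, and let $W=\tilde M'\Sigma M$. Then*

$$P^{-1}\operatorname{tr}(WUU')\approx(1-q)\psi\operatorname{tr}W .$$

The second result concerns the bounded random variables

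$$e(z)=\frac bP\operatorname{tr}\big(\Sigma(I-zG)\big),\qquad \kappa(z)=z+\frac zT\operatorname{tr}(\Sigma G)\in[z,z+K].$$

The former will turn out to be the expected return, and the latter is the effective amount of shrinkage. Since $P^{-1}\operatorname{tr}\Sigma\to q\psi$, the definitions give

$$\kappa(z)\approx z+cq\psi-\frac cb\,e(z). \tag{3}$$

A second relation between them closes the system.

**Proposition 2** *For every fixed $z>0$,*

$$e(z)\approx bq\int\frac{x^2}{x+\kappa(z)}\,dH(x).$$

## 4 Prediction and Performance Under Mis-specification

### 4.1 Optimal Shrinkage

If the omitted signals are noise, then total noise variance is $1+b(1-q)\psi$. The usual noise-to-signal rule suggests KMZ's penalty,

$$z_*=\frac cb\big(1+b(1-q)\psi\big).$$

**Proposition 3** *For every fixed $z>0$,*

$$\mathcal E_T(z)\approx e(z)\approx\hat\beta(z)'\Sigma\hat\beta(z_*), \tag{4}$$

$$\mathcal V_T(z)=2\mathcal E_T(z)^2+v\mathcal L_T(z)+o_p(1). \tag{5}$$

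Equation (4) is the orthogonality principle of linear prediction. In the limit, the forecast error at $z_*$ is uncorrelated with every ridge forecast. Taking $z=z_*$ shows that leverage equals expected return there, so the single number $e(z_*)$ determines both performance criteria.

### 4.2 The Virtue of Complexity

The key observation is that $z_*+cq\psi=cv/b$ does not depend on $q$. At the optimal penalty, $q$ therefore drops out of (3) and survives only as the factor in front of the integral in Proposition 2. This lets us solve for it.

With $\lambda=bx/v$, define

$$\varphi(r)=\int_{x>0}\frac{\lambda^2}{\lambda+c(1-r)}\,dH(x),\qquad Q(r)=\frac r{\varphi(r)},\qquad r\in[0,1].$$

**Lemma 2** *We have $Q''<0$ on $[0,1)$. For each $q\in[0,1]$, the equation $Q(r)=q$ has exactly one solution $r(q)$ in $[0,1]$. It satisfies $r(q)<1$ and $Q'(r(q))>0$.*

**Theorem 1 (Virtue of Complexity, Corrected)** *Suppose Assumptions 1–3 hold, and let*

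$$s(q)=\sqrt{\frac{r(q)}{1+2r(q)}}.$$

*(i) In probability, $R_T^2(z_*)\to r(q)$ and $SR_T(z_*)\to s(q)$. The penalty $z_*$ is optimal for both criteria: for every fixed $z>0$,*

$$R_T^2(z)\le r(q)+o_p(1),\qquad SR_T(z)\le s(q)+o_p(1).$$

*(ii) Both $r(q)$ and $s(q)$ are strictly increasing on $[0,1]$.*

*(iii) The function $r(q)$ is strictly convex on $[0,1]$.*

*(iv) For $q\in(0,1]$, the sign of $s''(q)$ is opposite to that of*

$$\Delta=(1+8r)Q'(r)+2r(1+2r)Q''(r),\qquad r=r(q).$$

*In particular, $s''(q)<0$ whenever $r(q)\le r_0=(3+\sqrt{73})/32$. No larger constant has this property, even for $\Psi=I$.*

Since $r(q)=q\varphi(r(q))\le\rho$, the Sharpe ratio is strictly concave on all of $[0,1]$ whenever $\rho\le r_0$. This holds for every $c$ and $H$ if $b\psi\le0.56$. KMZ calibrate $b\psi=0.2$.

### 4.3 A Note on Concavity

Take $\Psi=I$ and $b=c=1$. Then $Q(r)=6r-4r^2$, so

$$r(q)=\frac{3-\sqrt{9-4q}}4 .$$

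Substituting $z_*=2-q$ into KMZ's equation (10) and Proposition 5 gives the same function. It is not concave, since $r(0)=0$ and $r(1/2)=0.0885\ldots$, while $r(1)/2=0.0954\ldots$. In KMZ's calibration, the slope of $r(q)$ changes by less than one percent over $[0,1]$, so a plot would not reveal the curvature.

For the Sharpe ratio, a counterexample is $\Psi=I$, $b=5$, $c=10/9$. Appendix C shows that $s''(1)>0$ in this case.

The gap in KMZ's Appendix D follows their equation (169), where the argument varies complexity while holding $z$ fixed. The optimal penalty, however, falls with $q$. This reinforces monotonicity but changes the curvature. The fixed-penalty statement that they analyze is true, and it too has a short proof.

**Proposition 4** *For every fixed $z>0$, $\mathcal E_T(z)$ converges in probability to a strictly increasing, strictly concave function of $q$.*

## 5 Conclusion

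Under optimal shrinkage, the complexity needed to reach a given $R^2$ is an explicit concave function of that $R^2$. This one fact identifies limiting performance and proves that it rises with complexity. It also shows that, in KMZ's model, additional signals have increasing marginal value for forecast accuracy. Where the Sharpe ratio displays diminishing returns, they come entirely from the concave map between $R^2$ and the Sharpe ratio.

# Appendix

## A Proofs of the Trace Approximations

**Proof of Lemma 1.** Factorization gives

$$E[x_ix_jx_kx_l]=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+(E[x_i^4]-3)\mathbf 1_{i=j=k=l}.$$

Summing against $f_if_jg_kg_l$ gives the last claim. The mean of $x'Dx$ is immediate, and summing against $D_{ij}D_{kl}$ gives

$$\operatorname{Var}(x'Dx)=\|D\|_F^2+\operatorname{tr}(D^2)+\sum_i(E[x_i^4]-3)D_{ii}^2\le K\|D\|_F^2.\qquad\square$$

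Because $\Psi$ is bounded, the variance bound also holds for quadratic forms in $S_t$.

Let $G_t$ be $G$ computed with row $t$ of $S$ set to zero, so that $G_t$ is independent of $S_t$. The Sherman–Morrison formula gives

$$Ga_t=\frac{G_ta_t}{1+\xi_t},\qquad \xi_t=\frac{a_t'G_ta_t}T\ge0,\qquad |\operatorname{tr}(D(G_t-G))|\le\frac{\|D\|}z. \tag{6}$$

The last bound holds for every $D$ because $G_t-G$ has rank at most one and lies between $0$ and $I/z$.

**Proof of Proposition 1.** Let $m_t=Ga_t/T$ and $\tilde m_t=\tilde Ga_t/T$ be the columns of $M$ and $\tilde M$. Let $N=MU$, and let $N_t$ be $N$ computed with row $t$ of $S$ set to zero. By (2), both $E\|N\|_F^2$ and $E\|N_t\|_F^2$ are at most $E\|U\|_F^2/(zT)\le KP$.

Multiplying both sides by $G^{-1}$ verifies the update $N=N_t+m_t(u_t'-a_t'N_t)$. Therefore

$$\operatorname{tr}(WUU')=\sum_t\tilde m_t'\Sigma Nu_t=\sum_tW_{tt}|u_t|^2-\sum_tW_{tt}\,a_t'N_tu_t+\sum_t\tilde m_t'\Sigma N_tu_t. \tag{7}$$

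Suppose $D$ is independent of $S_t$ and $E\|D\|_F^2\le KP$. Given $D$, the form $a_t'Du_t$ has mean $\operatorname{tr}(D\Psi_{2,1})$. Lemma 1, the Cauchy–Schwarz inequality, and Assumption 3 yield

$$E[(a_t'Du_t)^2]\le\big(\|\Psi_{1,2}\|_F^2+K\big)E\|D\|_F^2=o(P^2).$$

Apply this with $D=N_t$ and with $D=\tilde G_t\Sigma N_t$. By (2) and (6),

$$|W_{tt}|\le K/T,\qquad |\tilde m_t'\Sigma N_tu_t|\le|a_t'\tilde G_t\Sigma N_tu_t|/T,$$

so the last two sums in (7) are $o(P)$ in $L^1$. In the remaining sum, Lemma 1 gives $|u_t|^2/P\approx P^{-1}\operatorname{tr}\Psi_{2,2}\to(1-q)\psi$. $\square$

**Proof of Proposition 2.** Write $\xi=\operatorname{tr}(\Sigma G)/T$, so that $\kappa=z(1+\xi)$, and let $C=\Sigma(\Sigma+\kappa I)^{-1}$. Define $\kappa_t$ and $C_t$ by using $G_t$ in place of $G$. By (6), $|\kappa_t-\kappa|\le K/T$, and hence $\|C_t-C\|\le K/T$.

Since $C_t$ and $G_t$ are bounded and independent of $a_t$, Lemma 1 and (6) give $\xi_t\approx\xi$ and

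$$\eta_t:=\frac{a_t'CG_ta_t}T\approx\frac{a_t'C_tG_ta_t}T\approx\frac{\operatorname{tr}(\Sigma C_tG_t)}T\approx\frac{\operatorname{tr}(\Sigma CG)}T=:\eta .$$

Now use $I-zG=T^{-1}\sum_tGa_ta_t'$ and (6):

$$\frac1T\operatorname{tr}\big(C(I-zG)\big)=\frac1T\sum_t\frac{\eta_t}{1+\xi_t}\approx\frac\eta{1+\xi}=\frac{z\eta}\kappa .$$

The approximation holds because the error in term $t$ is at most $|\eta_t-\eta|+|\eta||\xi_t-\xi|$, and $\eta$ is bounded.

Multiply by the bounded variable $\kappa$ and add $T^{-1}\operatorname{tr}(\Sigma C(I-zG))$ to both sides. Since $(\Sigma+\kappa I)C=\Sigma$, the result is

$$T^{-1}\operatorname{tr}\big(\Sigma(I-zG)\big)\approx T^{-1}\operatorname{tr}\big(\Sigma^2(\Sigma+\kappa I)^{-1}\big).$$

For each deterministic $k>0$, Assumption 3 gives $P^{-1}\operatorname{tr}(\Sigma^2(\Sigma+kI)^{-1})\to q\int x^2(x+k)^{-1}dH$. These functions are 1-Lipschitz in $k$, so the convergence is uniform on $[z,z+K]$ and we may set $k=\kappa$. $\square$

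## B Proof of the Orthogonality Relation

**Proof of Proposition 3.** The vector $\omega=(\theta',\varepsilon_2,\ldots,\varepsilon_{T+1})'$ is standard and independent of $S$. We have $y=Y\omega$, where

$$Y=\big[(b_P/P)^{1/2}S\ \ \ I\big],\qquad \Gamma:=YY'=I+\frac{b_P}P(AA'+UU').$$

The diagonal entries of $\Gamma$ have bounded second moments by Lemma 1. The other entries have second moment $(b_P/P)^2\operatorname{tr}(\Psi^2)\le K/P$. Hence $E\operatorname{tr}\Gamma\le KT$ and $E\|\Gamma\|_F^2\le KT$.

*Expected return.* Let $\Psi_{\cdot1}$ consist of the first $P_1$ columns of $\Psi$. Then $\mathcal E_T(z)=\beta'\Psi_{\cdot1}MY\omega$ is a quadratic form in $\omega$. By (2), its matrix has squared Frobenius norm at most $K\operatorname{tr}\Gamma/(PT)$. Lemma 1, applied conditionally on $S$, gives

$$\mathcal E_T(z)\approx\frac{b_P}P\big[\operatorname{tr}(\Sigma MA)+\operatorname{tr}(\Psi_{2,1}MU)\big]\approx e(z).$$

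The second step uses $MA=I-zG$ and $E|\operatorname{tr}(\Psi_{2,1}MU)|\le\|\Psi_{1,2}\|_F\,E\|N\|_F=o(P)$.

*Orthogonality.* Let $M_*$ correspond to $z_*$ and put $W=M'\Sigma M_*$, so that $\|W\|\le K/T$. Then $\hat\beta(z)'\Sigma\hat\beta(z_*)=\omega'Y'WY\omega$, and

$$E\|Y'WY\|_F^2=E\operatorname{tr}(W'\Gamma W\Gamma)\le KT^{-2}E\|\Gamma\|_F^2\to0.$$

By (2), $\operatorname{tr}W$ and $P^{-1}\operatorname{tr}(WAA')$ are bounded. Using in turn Lemma 1, Proposition 1, the definition of $z_*$, and (2), we obtain

$$\begin{aligned}
\hat\beta(z)'\Sigma\hat\beta(z_*)&\approx\operatorname{tr}(W\Gamma)\\
&\approx\frac bP\operatorname{tr}(WAA')+\big(1+b(1-q)\psi\big)\operatorname{tr}W\\
&\approx\frac bP\operatorname{tr}\big(M'\Sigma M_*(AA'+z_*TI)\big)\\
&=\frac bP\operatorname{tr}(M'\Sigma A')=e(z).
\end{aligned}$$

*Second moment.* Put $f=\Psi^{1/2}(\hat\beta(z)',0)'$ and $g=\Psi^{1/2}\beta$. Then $\hat\pi=f'X_{T+1}$ and $R_{T+2}=g'X_{T+1}+\varepsilon_{T+2}$, while $|f|^2=\mathcal L_T$ and $f'g=\mathcal E_T$. Lemma 1 gives

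$$\big|\mathcal V_T-2\mathcal E_T^2-(1+|g|^2)\mathcal L_T\big|\le K\mathcal L_T\max_ig_i^2 .$$

Applied to $\theta$, the same lemma gives $|g|^2\approx b\psi$ and $E\max_ig_i^4\le\sum_iE[g_i^4]\le K/P$. Finally, $\mathcal L_T$ is bounded in probability because $E\mathcal L_T\le KE\operatorname{tr}\Gamma/T\le K$. This proves (5). $\square$

## C Proof of Theorem 1 and the Fixed-Penalty Result

**Proof of Lemma 2.** Fix $r<1$ and let $w=c/(\lambda+c(1-r))>0$. Write $\langle\cdot\rangle$ and $\operatorname{var}$ for the mean and variance under the probability measure

$$\frac1{\varphi(r)}\,\frac{\lambda^2}{\lambda+c(1-r)}\,dH(x),\qquad x>0.$$

Differentiation under the integral gives $\varphi'=\varphi\langle w\rangle$ and $\varphi''=2\varphi\langle w^2\rangle$. Therefore

$$Q'=\frac{1-r\langle w\rangle}\varphi,\qquad Q''=-\frac2\varphi\big(\langle w\rangle+r\operatorname{var}w\big)<0. \tag{8}$$

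The function $Q$ is continuous on $[0,1]$, with $Q(0)=0$ and $Q(1)=1/\rho>1$. It thus takes every value $q\in[0,1]$. If $Q(r)\le1$, then $r<1$, and concavity gives

$$Q'(r)\ge\frac{Q(1)-Q(r)}{1-r}>0.$$

Hence $Q'>0$ on all of $[0,r]$, which proves uniqueness. $\square$

**Proof of Theorem 1.**

*Part (i).* Let $r_T=e(z_*)/v$. By (2), $0\le r_T\le b\operatorname{tr}\Sigma/(vP)\to q\rho$, so $r_T\in[0,1]$ for large $T$. Since $z_*+cq\psi=cv/b$, equation (3) becomes

$$\kappa(z_*)\approx\frac{cv}b(1-r_T).$$

Substitute this into Proposition 2, whose integral is 1-Lipschitz in $\kappa\ge0$. The result is $r_T\approx q\varphi(r_T)$. The continuous function $r-q\varphi(r)$ has $r(q)$ as its only zero on the compact interval $[0,1]$, so $r_T\to r:=r(q)>0$ in probability.

By (4) and (5), $\mathcal E_T(z_*)$ and $\mathcal L_T(z_*)$ both converge to $vr$, and $\mathcal V_T(z_*)$ converges to $v^2r(1+2r)$. This gives the two limits.

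Now fix any $z>0$. Expanding the nonnegative quantity $|\Sigma^{1/2}(\hat\beta(z)-\hat\beta(z_*))|^2$ and using (4) gives

$$2\mathcal E_T(z)-\mathcal L_T(z)\le vr+o_p(1),$$

which is the bound on $R_T^2(z)$. Applying the Cauchy–Schwarz inequality in (4) gives $\mathcal E_T(z)^2\le vr\mathcal L_T(z)+o_p(1)$. By (5),

$$\mathcal V_T(z)\ge(2+1/r)\,\mathcal E_T(z)^2-o_p(1).$$

Since $\kappa(z)\le z+K$, Proposition 2 and (4) show that $\mathcal E_T(z)$ exceeds a positive constant with probability tending to one. Hence $SR_T(z)\le(2+1/r)^{-1/2}+o_p(1)=s(q)+o_p(1)$.

*Parts (ii) and (iii).* By Lemma 2,

$$r'(q)=\frac1{Q'}>0,\qquad r''(q)=-\frac{Q''}{(Q')^3}>0.$$

Also $s=h(r)$, where $h(r)=\sqrt{r/(1+2r)}$ is strictly increasing.

*Part (iv).* We have $h'=\frac12r^{-1/2}(1+2r)^{-3/2}$ and $h''/h'=-(1+8r)/(2r(1+2r))$. The chain rule gives

$$s''(q)=-\frac{h'(r)}{2r(1+2r)Q'(r)^3}\,\Delta,$$

which is the sign criterion. With $\mu=r\langle w\rangle$ and $\tau=r^2\operatorname{var}w$, equation (8) gives

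$$\varphi\Delta=(1+8r)(1-\mu)-4(1+2r)(\mu+\tau). \tag{9}$$

Let $p=\lambda/(\lambda+c(1-r))\in(0,1)$ and $k=r/(1-r)$, so that $rw=k(1-p)$. Because $\langle1/p\rangle=\rho/\varphi=q\rho/r<1/r$,

$$\operatorname{var}p\le\Big\langle\frac{(p-r)^2}p\Big\rangle=\langle p\rangle-2r+r^2\langle1/p\rangle<\langle p\rangle-r .$$

If $r\le r_0$, then $k<1$, and so

$$\mu\le\mu+\tau=k(1-\langle p\rangle)+k^2\operatorname{var}p<k(1-r)=r .$$

By (9),

$$\varphi\Delta>(1+8r)(1-r)-4r(1+2r)=1+3r-16r^2\ge0,$$

since $r_0$ is the positive root of this quadratic. Thus $s''(q)<0$.

For sharpness, fix $r\in(r_0,1)$ and take $\Psi=I$. For $\rho\in(r,1)$, choose

$$b=\frac\rho{1-\rho},\qquad c=\frac{\rho(\rho-r)}{r(1-r)}.$$

Then $\lambda=\rho$ and $\varphi(r)=r$, so $r(1)=r$. At $q=1$ we have $\tau=0$ and $\mu=k(1-r/\rho)$. As $\rho\uparrow1$, $\mu\to r$ and (9) tends to $1+3r-16r^2<0$. Hence $s''(1)>0$ for $\rho$ close to one.

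The example in Section 4.3 is $r=1/2$ and $\rho=5/6$, for which $\mu=2/5$ and $\varphi\Delta=-1/5$. By continuity, $s$ is then strictly convex on an interval ending at $q=1$. $\square$

**Proof of Proposition 4.** Let $J(k)=\int x(x+k)^{-1}dH$, so that $\int x^2(x+k)^{-1}dH=\psi-kJ(k)$. Equation (3) and Proposition 2 give $\kappa\approx z+cq\kappa J(\kappa)$. The corresponding exact equation, $k=z+cqkJ(k)$, can be written as

$$cq=\frac{1-z/k}{J(k)}=\frac1{J(k)}-\frac z{kJ(k)}. \tag{10}$$

The middle expression increases strictly from $0$ to $\infty$ on $[z,\infty)$. Thus (10) has a unique solution $k(q)$ for every $q\ge0$, and $\kappa\to k(q)$ in probability by the compactness argument used in part (i) above. By (3) and (4), $\mathcal E_T(z)$ converges to

$$\bar e(q)=bq\psi-\frac bc\big(k(q)-z\big)=bq\int\frac{x^2}{x+k(q)}\,dH\ge0 .$$

The Cauchy–Schwarz inequality gives $2(J')^2\le JJ''$, so $1/J$ is concave. The function $kJ(k)$ is positive and strictly concave, so its reciprocal is strictly convex. The right side of (10) is therefore strictly concave, and $k(q)$ is strictly convex. It follows that $\bar e$ is strictly concave and nonnegative on $[0,\infty)$, which forces it to be strictly increasing. $\square$
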